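# Nearly Exponential Sample Complexity for Estimation of $\mathsf f$-Divergences between Infinitely Smooth Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural estimators of $\mathsf f$-divergences on $[0,1]^d$ converge with an exponent that is free of $d$ when the log-densities have $\lfloor d/2\rfloor+2$ bounded derivatives. This paper asks how far the remaining dependence on $d$ can be reduced. We consider Lebesgue densities whose logarithms, along with their partial derivatives of all orders, are bounded by a fixed constant. The divergences covered include Kullback–Leibler, chi-squared and squared Hellinger. We prove that, as $d\to\infty$, no estimator using at most $\exp\big(d\,e^{-6\sqrt{\log d\log\log d}}\big)$ samples has asymptotically smaller worst-case error than the best constant guess. Error $o(1/(d\log d))$ requires $e^{\Omega(d)}$ samples. Conversely, a clipped neural estimator with $k$ neurons and $n$ samples has error $e^{O(d)}(k^{-1}+n^{-1/2})$. Hence the best constant in the parametric rate is $e^{\Theta(d)}$, and the sample complexity at every fixed nontrivial accuracy is $\exp(d^{1-o(1)})$. The main tool is an approximate partition of the cube into nearly exponentially small cells, each union of which is represented by a function with all partial derivatives bounded by one.

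## I. INTRODUCTION

Estimating an $\mathsf f$-divergence from two samples is a basic task in statistics and machine learning. In fixed dimension, kernel estimators reach the parametric rate $n^{-1/2}$ once the smoothness of the densities is a sufficiently large multiple of the dimension (Krishnamurthy et al., 2014; Kandasamy et al., 2015). In high dimension the common choice is a neural estimator (NE), which maximizes the empirical variational objective of Nguyen et al. (2010) over a neural network (NN). How useful a convergence rate is in that regime depends on how its constant grows with the dimension.

### A. Neural Estimation in High Dimensions

Sreekumar, Zhang and Goldfeld (2021) bounded the combined approximation and estimation error of NEs on $[0,1]^d$ when the optimal discriminator lies in the class of Barron (1993). For the Kullback–Leibler (KL) divergence, their sufficient condition is that the log-densities have all partial derivatives up to order $\lfloor d/2\rfloor+2$ bounded by some $b$. The resulting rate is $n^{-1/4}$. Sreekumar and Goldfeld (2022) improved it to the optimal $n^{-1/2}$, so the exponent suffers no curse of dimensionality.

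This leaves the dependence on $d$. In the first paper, the bound on the Barron norm of a smooth function is at least $b\,d^{d/4}$, and it is exponentiated in the KL guarantee. One might hope that a better analysis, a better estimator or more smoothness would make the dependence polynomial.

Earlier lower bounds do not settle this.

- The bounds of McDonald (2017) and Arias-Castro et al. (2018) use localized bumps of finite smoothness. A function with uniformly bounded derivatives of all orders is analytic and cannot be localized in this way.
- Goldfeld et al. (2020) and McAllester and Stratos (2020) obtain exponential lower bounds for entropy and mutual information. They use highly concentrated distributions, whereas our densities lie in $[e^{-b},e^b]$.
- The closest result is that of Novak and Woźniakowski (2009). They show that *uniform* approximation of functions with all partial derivatives bounded by one requires $2^{\lfloor d/2\rfloor}$ measurements. Their construction prescribes values at vertices of the cube. It produces hard discrete distributions, but does not control the functions on sets of substantial volume.
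- Lower bounds for deterministic integration choose the function after the sample points, so they do not apply to random samples. See Hinrichs et al. (2014), and for recent work, Krieg and Ullrich (2026) and the references in Novak and Sengelen Sevim (2026).

### B. Contributions

We fix $b>0$ and consider Lebesgue densities whose logarithms have partial derivatives of *every* order, including order zero, bounded by $b$. Set
$$\ell_d:=d\exp\big(-6\sqrt{\log d\,\log\log d}\big)=d^{1-o(1)}.$$
Our main result (Theorem 3) is that for $n\le e^{\ell_d}$, the minimax risk converges as $d\to\infty$ to the risk attainable with no data. For the KL divergence this limit is $b(1-e^{-b})$.

We also show that error $o(1/(d\log d))$ requires $e^{\Omega(d)}$ samples (Theorem 4). In the other direction, we reduce the bound on the Barron norm to $C^db$ (Theorem 2). A clipped NE then attains error $e^{O(d)}(k^{-1}+n^{-1/2})$ with only $\lfloor d/2\rfloor+2$ derivatives (Theorem 5). The constant in the neural estimation guarantees can therefore be improved to $e^{\Theta(d)}$ and no further.

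The main result rests on a construction in approximation theory (Theorem 1). It also shows that sigmoid or ReLU networks of any depth need $\exp(d^{1-o(1)})$ parameters to approximate the infinitely smooth class in $L^1$ to a fixed nontrivial accuracy.

### C. Notation

Throughout, $\mathcal X=[0,1]^d$ with $d\ge3$, and $s=\lfloor d/2\rfloor+2$. The uniform law on $\mathcal X$ is $U$, and integrals with no stated domain or measure are taken with respect to $U$. For a multi-index $\alpha$, $D^\alpha$ is the partial derivative of order $|\alpha|$. Logarithms are natural. Limits are taken as $d\to\infty$ with $\mathsf f$, $b$ and $\lambda$ fixed.

## II. BACKGROUND AND PRELIMINARIES

**Divergences.** Let $\mathsf f:(0,\infty)\to\mathbb R$ be twice continuously differentiable, with $\mathsf f''>0$ and $\mathsf f(1)=\mathsf f'(1)=0$. Set $\mathsf D(P\|Q)=\mathbb E_Q[\mathsf f(dP/dQ)]$. For positive Lebesgue densities $p,q$, this equals $\int\Phi(p,q)$, where $\Phi(p,q):=q\,\mathsf f(p/q)$ is nonnegative and jointly convex. The choices $t\log t-t+1$, $(t-1)^2$ and $(\sqrt t-1)^2$ give the KL divergence, the $\chi^2$ divergence and the squared Hellinger distance.

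**Distribution classes.** Fix $b>0$ and $\lambda\in(0,1]$.

**Definition 1** (Smooth pairs). Consider pairs $(P,Q)$ on $\mathcal X$ with Lebesgue densities $e^{u_1}$ and $e^{u_2}$.

- The pair is in $\mathcal L_d(b)$ if each $u_i$ is $\mathsf C^s$ near $\mathcal X$ and $|D^\alpha u_i|\le b$ on $\mathcal X$ for $0\le|\alpha|\le s$.
- The pair is in $\mathcal L_d^\infty(b,\lambda)$ if each $u_i$ extends to a function in $\mathsf C^\infty(\mathbb R^d)$ with $|D^\alpha u_i|\le b\lambda^{|\alpha|}$ on $\mathbb R^d$ for all $\alpha$.

Clearly $\mathcal L_d^\infty(b,\lambda)\subseteq\mathcal L_d(b)$. The class $\mathcal L_{\mathsf{KL}}(b,c)$ of Sreekumar et al. (2021) also imposes a Hölder constant $c$ on the derivatives of order $s$. For $c>0$, $\lambda<1$ and large $d$, it contains $\mathcal L_d^\infty(b,\lambda)$, because those derivatives are then $b\sqrt d\,\lambda^{s+1}$-Lipschitz. Our lower bounds therefore apply to it.

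**Minimax risk.** Given independent samples $X^n\sim P^{\otimes n}$ and $Y^n\sim Q^{\otimes n}$, define
$$R_n(\mathcal L):=\inf_{\hat{\mathsf D}}\sup_{(P,Q)\in\mathcal L}\mathbb E\big|\hat{\mathsf D}(X^n,Y^n)-\mathsf D(P\|Q)\big|,$$
where the infimum is over all estimators. The sample complexity $n^\star(\epsilon,\mathcal L)$ is the least $n$ with $R_n(\mathcal L)\le\epsilon$.

**Networks.** Let $\phi$ be the logistic sigmoid. As in Sreekumar et al. (2021), $\mathcal G_k^*(M)$ consists of the functions $c_0+\sum_{i=1}^kc_i\phi(\theta_i\cdot x+t_i)$ with
$$|c_0|\le M,\qquad |c_i|\le 2M/k,\qquad \|\theta_i\|_\infty,\,|t_i|\le\sqrt k\log k .$$
Suppose that $u(x)=\int_{\mathbb R^d}e^{i\omega\cdot x}\hat u(\omega)\,d\omega$ on $\mathcal X$, with
$$\int_{\mathbb R^d}(1+\|\omega\|_1)|\hat u(\omega)|\,d\omega\le M.\tag{1}$$
Then $u$ has Barron norm at most $M$. By Theorem 1 of Sreekumar and Goldfeld (2022), some $g\in\mathcal G_k^*(M)$ satisfies
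$$\sup_{\mathcal X}|u-g|\le CM\sqrt{d/k},\tag{2}$$
with $C$ universal.

**Classical inequalities.** We use three further results.

- *Bernstein's inequality* (Boas, 1954, Chapter 11). If $\rho\in L^1(\mathbb R)$ has Fourier transform supported in $[-\beta,\beta]$, then $\|\rho^{(j)}\|_1\le\beta^j\|\rho\|_1$ for all $j$.
- *Cube slicing* (Ball, 1986). If $x$ is uniform on a unit cube and $\theta$ is a unit vector, then the density of $\theta\cdot x$ is at most $\sqrt2$.
- *Covering numbers* (Haussler, 1995). A class of $[-1,1]$-valued functions of pseudo-dimension $V$ has an $\epsilon$-net in $L^1(U)$ of size at most $e(V+1)(4e/\epsilon)^V$, for $0<\epsilon\le1$.

## III. DIMENSION DEPENDENCE OF DIVERGENCE ESTIMATION

We begin with two results on smooth functions and then apply them to estimation. Proofs are in the Appendix.

### A. Approximation of Smooth Functions

**Theorem 1** (Smooth partition). *Fix $\lambda\in(0,1]$. For all sufficiently large $d$, there are a finite set $A$, a Borel map $a^\star:\mathcal X\to A$ and nonnegative functions $w_a\in\mathsf C^\infty(\mathbb R^d)$, $a\in A$, such that:*

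*(i) $\sum_{a\in A}|D^\alpha w_a(x)|\le\lambda^{|\alpha|}$ for all $x\in\mathbb R^d$ and all $\alpha$, including $\alpha=0$;*

*(ii) $\int w_a\le e^{-3\ell_d}$ for all $a\in A$;*

*(iii) $\int_{\mathcal X} w_{a^\star(x)}(x)\,dx\ge1-1/\log d$.*

For any signs $\sigma_a$, the function $\sum_a\sigma_aw_a$ therefore has all partial derivatives bounded by one. On most of the cube it is nevertheless close to the piecewise constant function $\sigma_{a^\star(x)}$.

**Remark 1** (Idea of the construction). Form $m$ normalized sums $y_1,\dots,y_m$ of disjoint blocks of coordinates. Informally, rounding each $y_j$ to its sign works only up to $m\approx d^{1/3}$, because some $y_j$ is typically within $1/m$ of zero.

Instead, $a^\star$ maximizes $a\cdot y$ over $a\in\{\pm1\}^m$ after random perturbations are added along a tree. The perturbations shrink toward the root, so each node has only $O(\log d)$ relevant candidates. A decoder can then find $a^\star$ from noisy linear measurements of precision $d^{-o(1)}$, with each coordinate entering only $O(\log^2d)$ measurements. We take the noise to be band-limited and let $w_a(x)$ be the probability that the decoder outputs $a$.

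**Remark 2** (Relation to previous methods). Kindler et al. (2008) used correlated sampling to build tilings of small surface area, and Hopkins et al. (2024) connected such tilings to replicable estimation. Surface area concerns the first derivative, while Theorem 1 controls all orders at once. The Poisson representation of Gumbel perturbations is standard (e.g., Li and El Gamal, 2018), and our hierarchy resembles the cascades of Ruelle (1987). Deducing regularity of an acceptance probability from a bound on queries is the idea behind the polynomial method (Nisan and Szegedy, 1994).

**Corollary 1** (Approximation lower bound). *Let $d$ be sufficiently large, and let $\mathcal G$ be any class of Borel functions on $\mathcal X$ of pseudo-dimension at most $e^{\ell_d}$. Then there is a function $u$ with $|D^\alpha u|\le1$ on $\mathbb R^d$ for all $\alpha$, such that*
$$\inf_{g\in\mathcal G}\int|u-g|\ge1-\frac6{\log d}.$$

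The zero function already has error at most one. Sigmoid and ReLU networks have pseudo-dimension polynomial in their number of parameters (Karpinski and Macintyre, 1997; Bartlett et al., 2019). Any fixed $L^1$ accuracy below one thus needs $e^{\Omega(\ell_d)}$ parameters, whatever the depth and the size of the weights.

The next result shows that exponentially many parameters suffice.

**Theorem 2** (Barron norm of smooth functions). *There is a universal constant $C_0$ with the following property. If $u$ is $\mathsf C^s$ near $\mathcal X$ and $|D^\alpha u|\le b$ on $\mathcal X$ for $0\le|\alpha|\le s$, then $u$ has a representation satisfying (1) with $M=C_0^d\,b$.*

The proof follows the Cauchy–Schwarz argument of Barron (1993). The factors of order $d^{\Omega(d)}$ are removed by extending $u$ one coordinate at a time and adapting the derivative to the ordering of the frequencies.

### B. Minimax Lower Bounds

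Define
$$\mathsf D_{\max}(b):=\frac{e^{-b}\,\mathsf f(e^{2b})+e^{b}\,\mathsf f(e^{-2b})}{1+e^b}.$$
For the KL divergence, $\mathsf D_{\max}(b)=2b(1-e^{-b})$.

**Theorem 3** (Limiting minimax risk). *Every pair in $\mathcal L_d(b)$ has $0\le\mathsf D(P\|Q)\le\mathsf D_{\max}(b)$, so the constant estimator $\mathsf D_{\max}(b)/2$ has risk at most $\mathsf D_{\max}(b)/2$. For any sample sizes $n=n_d\le e^{\ell_d}$,*
$$\lim_{d\to\infty}R_n\big(\mathcal L_d^\infty(b,\lambda)\big)=\lim_{d\to\infty}R_n\big(\mathcal L_d(b)\big)=\frac{\mathsf D_{\max}(b)}2 .$$

At inverse polynomial accuracy, a simpler construction gives a fully exponential bound.

**Theorem 4** (Exponential lower bound). *There is $c=c(\mathsf f,b)>0$ such that, for all sufficiently large $d$ and all $n\le e^{\lambda^2d/25}$,*
$$R_n\big(\mathcal L_d^\infty(b,\lambda)\big)\ge\frac c{d\log d}.$$

### C. Neural Estimation

Let $\bar g$ denote $g$ clipped to $[-2b,2b]$. Put $\psi_1(t)=\mathsf f'(e^t)$ and $\psi_2(t)=e^t\mathsf f'(e^t)-\mathsf f(e^t)$. With $M=2bC_0^d$, consider the NE
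$$\hat{\mathsf D}_k:=\sup_{g\in\mathcal G_k^*(M)}\frac1n\sum_{i=1}^n\big[\psi_1(\bar g(X_i))-\psi_2(\bar g(Y_i))\big].$$
For the KL divergence, $\psi_1(t)=t$ and $\psi_2(t)=e^t-1$. This is the estimator of Sreekumar et al. (2021) with a clipped output, a device also used by Song and Ermon (2020). The estimator requires knowledge of $b$, and optimization error is not considered.

**Theorem 5** (Neural estimation upper bound). *Suppose that $dP/dQ=e^u$, where $u$ is $\mathsf C^s$ near $\mathcal X$ and $|D^\alpha u|\le2b$ on $\mathcal X$ for $0\le|\alpha|\le s$. Then, for all $k,n\ge1$,*
$$\mathbb E\big|\hat{\mathsf D}_k-\mathsf D(P\|Q)\big|\le C_{\mathsf f,b}\,C^d\big(k^{-1}+n^{-1/2}\big),$$
*where $C$ is universal. In particular, this holds on $\mathcal L_d(b)$.*

Taking $k=n$ and combining Theorems 3–5 gives the following.

**Corollary 2** (Sample complexity). *Let $\mathcal L$ be $\mathcal L_d(b)$ or $\mathcal L_d^\infty(b,\lambda)$. As $d\to\infty$:*

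*(i) for fixed $0<\epsilon<\mathsf D_{\max}(b)/2$, we have $\ell_d\le\log n^\star(\epsilon,\mathcal L)=O(d)$;*

*(ii) for fixed $\gamma>1$, we have $\log n^\star(d^{-\gamma},\mathcal L)=\Theta(d)$;*

*(iii) $\sup_{n\ge1}\sqrt n\,R_n(\mathcal L)=e^{\Theta(d)}$.*

**Remark 3** (Trading the rate for the constant). Accepting a slower rate does not remove the exponential factor. By Theorem 4, any guarantee $K_d\,n^{-\gamma}$ on these classes that holds for all $n$, with $\gamma>0$ fixed, has $K_d\ge e^{\Omega(d)}$. This covers the rate $n^{-1/4}$ of Sreekumar et al. (2021).

## IV. CONCLUDING REMARKS

Bounded partial derivatives make the exponent of neural estimation independent of the dimension. They leave a worst-case sample complexity of $\exp(d^{1-o(1)})$ at fixed nontrivial accuracy, even when derivatives of all orders are bounded. A guarantee polynomial in $d$ needs a stronger assumption, such as a Barron norm that is itself polynomial in $d$.

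Our bounds have two limitations. At fixed accuracy they determine $\log n^\star$ only up to a factor $\exp(O(\sqrt{\log d\log\log d}))$, and we do not claim a lower bound $e^{\Omega(d)}$ in that regime. The lower bounds are also asymptotic in $d$, and we have not tried to make their constants meaningful in moderate dimensions.

## REFERENCES

E. Arias-Castro, B. Pelletier, and V. Saligrama. Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.*, 30, 2018.

K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.*, 97, 1986.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 39, 1993.

P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.*, 20, 2019.

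R. P. Boas. *Entire Functions*. Academic Press, 1954.

Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*, 66, 2020.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69, 1995.

A. Hinrichs, E. Novak, M. Ullrich, and H. Woźniakowski. The curse of dimensionality for numerical integration of smooth functions. *Math. Comp.*, 83, 2014.

M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye. Replicability in high dimensional statistics. arXiv:2406.02628, 2024.

J.-P. Kahane. *Some Random Series of Functions*, 2nd ed. Cambridge University Press, 1985.

K. Kandasamy, A. Krishnamurthy, B. Póczos, L. Wasserman, and J. M. Robins. Nonparametric von Mises estimators for entropies, divergences and mutual informations. *NeurIPS*, 2015.

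M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.*, 54, 1997.

G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.

D. Krieg and M. Ullrich. Approximation of functions: optimal sampling and complexity. arXiv:2602.02066, 2026.

A. Krishnamurthy, K. Kandasamy, B. Póczos, and L. Wasserman. Nonparametric estimation of Rényi divergence and friends. *ICML*, 2014.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 64, 2018.

D. McAllester and K. Stratos. Formal limitations on the measurement of mutual information. *AISTATS*, 2020.

D. J. McDonald. Minimax density estimation for growing dimension. *AISTATS*, 2017.

X. Nguyen, M. J. Wainwright, and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 56, 2010.

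N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 4, 1994.

E. Novak and E. Sengelen Sevim. Optimal quadrature and the curse of dimensionality for a Veronese class. arXiv:2611.21004, 2026.

E. Novak and H. Woźniakowski. Approximation of infinitely differentiable multivariate functions is intractable. *J. Complexity*, 25, 2009.

D. Ruelle. A mathematical reformulation of Derrida's REM and GREM. *Comm. Math. Phys.*, 108, 1987.

J. Song and S. Ermon. Understanding the limitations of variational mutual information estimators. *ICLR*, 2020.

S. Sreekumar and Z. Goldfeld. Neural estimation of statistical divergences. *J. Mach. Learn. Res.*, 23, 2022. arXiv:2110.03652.

S. Sreekumar, Z. Zhang, and Z. Goldfeld. Non-asymptotic performance guarantees for neural estimation of $\mathsf f$-divergences. *AISTATS*, 2021. arXiv:2103.06923.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

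R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## APPENDIX

### A. Proof of Theorem 1

#### 1) Parameters

Let $d$ be large, and set
$$K=\lceil20\log d\rceil,\qquad T=\Big\lceil\sqrt{\log d/\log\log d}\,\Big\rceil,\qquad r=\big\lfloor d^{1/(T+2)}K^{-3}\big\rfloor,$$
$$m=r^T,\qquad L=r^2K^{2T+8},\qquad \tau_t=K^{-t}/6\quad(t\ge0).$$
Write $\Lambda_d=\sqrt{\log d\log\log d}$. Then $(\log d)/(T+2)=(1+o(1))\Lambda_d$ and $T\log(2K^3)=(3+o(1))\Lambda_d$. In particular, $T$ and $r$ tend to infinity. Moreover,
$$mL=r^{T+2}K^{2T+8}\le dK^{2-T}\le d,$$
and
$$\log m\ge\log d-\frac{2\log d}{T+2}-T\log(2K^3)=\log d-(5+o(1))\Lambda_d .$$
Thus $m/\ell_d\to\infty$.

Define $y=y(x)\in\mathbb R^m$ by
$$y_j=L^{-1/2}\sum_{i=(j-1)L+1}^{jL}\big(x_i-\tfrac12\big).$$
When $x\sim U$, the $y_j$ are independent and symmetric. By cube slicing, their densities are at most $\sqrt2$.

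#### 2) Perturbed scores

Consider the complete $r$-ary tree of height $T$ whose leaves, at height $0$, are $1,\dots,m$. It has at most $m$ internal nodes and at most $2m$ nodes in all.

Let $B_v$ be the set of leaves below a node $v$. A *word at $v$* is an element $a\in\{\pm1\}^{B_v}$, and $a_u$ denotes its restriction to a descendant $u$. Let $A=\{\pm1\}^m$ be the set of words at the root.

For each internal node $v$ and each word $a$ at $v$, draw an independent standard Gumbel variable $G_v(a)$. That is, $e^{-G_v(a)}$ is exponential with rate one. At a leaf $j$, define the score $S_j(a)=ay_j$. At a node $v$ of height $t\ge1$, define
$$S_v(a)=\sum_{u\text{ child of }v}S_u(a_u)+\tau_tG_v(a).$$
The difference $S_v(a)-\sum_{j\in B_v}a_jy_j$ does not depend on $y$.

For a node $v$ of height $t\ge0$, define the deficits and the sets of near-maximizers by
$$\Delta_v(a)=\max_{a'}S_v(a')-S_v(a),\qquad W_v(c)=\{a:\Delta_v(a)\le c\,\tau_t\}.$$
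Call $(G,y)$ *regular* if the following hold.

- **(R1)** $|W_v(2)|\le K$ for every internal node $v$.
- **(R2)** If $v$ is internal and $a\in W_v(1)$, then $a_u\in W_u(1)$ for every child $u$ of $v$.
- **(R3)** $W_{\rm root}(1/K)$ has exactly one element.

**Lemma 1** (Regularity). *For every $y\in\mathbb R^m$,*
$$\mathbb P_G\big((G,y)\text{ is not regular}\big)\le\frac1K+m(1-e^{-2})^K+2mKe^{-K}.$$

*Proof.* Fix an internal node $v$ of height $t$, and condition on the Gumbel variables strictly below it. Let $\nu_v$ be the product probability distribution on words at $v$ given by
$$\nu_v(a)\propto\prod_{u\text{ child of }v}e^{-\Delta_u(a_u)/\tau_t}.$$
The variables $E_a=e^{-G_v(a)}/\nu_v(a)$ are independent exponentials with rates $\nu_v(a)$, and
$$\Delta_v(a)=\tau_t\log\big(E_a/\min_{a'}E_{a'}\big).$$

Take a unit-rate Poisson process $\Gamma_1<\Gamma_2<\cdots$ with independent marks $\mu_i\sim\nu_v$. We may realize $E_a$ as the first arrival time with mark $a$. Then
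$$W_v(c)=\{\mu_i:\Gamma_i\le e^c\,\Gamma_1\}.$$
Given $\Gamma_{j+1}$, the first $j$ arrivals are the order statistics of $j$ uniform points in $[0,\Gamma_{j+1}]$. Hence
$$\mathbb P(\Gamma_{j+1}\le e^c\,\Gamma_1)=(1-e^{-c})^j.$$
At the root, taking $j=1$ and $c=1/K$ shows that (R3) fails with probability at most $1/K$. At any internal node, taking $j=K$ and $c=2$ shows that
$$W_v(2)\subseteq\{\mu_1,\dots,\mu_K\}\tag{3}$$
except with probability $(1-e^{-2})^K$.

Now let $u$ be a child of $v$. The normalizing constant of the $u$-th factor of $\nu_v$ is at least one. So, for each $i$,
$$\mathbb P\big((\mu_i)_u\notin W_u(1)\big)\le\mathbb E\sum_{a\notin W_u(1)}e^{-\Delta_u(a)/\tau_t}.\tag{4}$$
If $u$ is a leaf, the sum has at most one term, and that term is at most $e^{-\tau_0/\tau_1}=e^{-K}$.

If $u$ is internal, use the Poisson representation at $u$, with arrival times $\Gamma'_j$. Since $\tau_{t-1}/\tau_t=K$, the sum is at most $\sum_{j:\Gamma'_j>e\Gamma'_1}(\Gamma'_j/\Gamma'_1)^{-K}$. Given $\Gamma_1'$, the later arrivals form a unit-rate Poisson process on $(\Gamma_1',\infty)$. The expectation is therefore at most
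$$\mathbb E[\Gamma_1']\int_e^\infty z^{-K}dz=\frac{e^{1-K}}{K-1}\le e^{-K}.$$

Conditions (R1) and (R2) hold at $v$ whenever (3) holds and $(\mu_i)_u\in W_u(1)$ for all $i\le K$ and all children $u$. A union bound over the nodes, using (4), proves the lemma. ∎

The bound in Lemma 1 is $1/K+O(1/d)$. By Fubini's theorem, we can **fix** $G$ such that
$$U\big(x:(G,y(x))\text{ is not regular}\big)\le1/K+O(1/d).\tag{5}$$
Let $a^\star(x)$ be the maximizer of $S_{\rm root}$ at $y(x)$. All ties, here and below, are broken lexicographically.

#### 3) A decoder with band-limited noise

Put $\eta=\tau_{T+1}/(2r)$. Let $\rho$ be the symmetric probability density
$$\rho(z)\propto\Big(\frac{\sin(2z/\eta)}{2z/\eta}\Big)^{2K}.$$
Its Fourier transform is supported in $[-\beta,\beta]$, where $\beta=4K/\eta=48rK^{T+2}$. For $\zeta\sim\rho$,
$$\mathbb P(|\zeta|>\eta)\le\frac{\int_2^\infty z^{-2K}dz}{(\sin1)^{2K}}\le(4\sin^21)^{-K}\le e^{-K}.\tag{6}$$

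The decoder knows $G$ but sees $y$ only through queries. A query of a word $a$ at $v$ returns $\sum_{j\in B_v}a_jy_j+\zeta$, with fresh independent noise $\zeta\sim\rho$. From this answer the decoder computes $\hat S_v(a)=S_v(a)+\zeta$.

It visits the nodes in a fixed order of nondecreasing height and builds a list $\hat W_v$ at each of them.

1. At a leaf, it sets $\hat W_v=\{\pm1\}$.
2. At an internal node of height $t$, it considers the words $a$ with $a_u\in\hat W_u$ for every child $u$. It ranks them by $\tilde S_v(a)=\sum_u\hat S_u(a_u)+\tau_tG_v(a)$. The list $\hat W_v$ consists of the best $K$ words, or all of them if there are fewer.
3. At each node other than the root, it then queries every word in $\hat W_v$. It adds queries of the zero linear form so that the node makes exactly $K$ queries.
4. Let $a$ be the best-ranked word at the root. If $\hat S_j(a_j)\ge-\tau_0$ at every leaf $j$, the decoder outputs $a$. Otherwise it aborts.

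Let $\tilde w_a(y)$ be the probability that the output is $a$, and define $w_a(x)=\tilde w_a(y(x))$.

#### 4) Proof of (iii)

Suppose that $(G,y)$ is regular and that every noise variable has magnitude at most $\eta$. By (6), the latter has probability at least $1-2mKe^{-K}$. Every ranked word then satisfies
$$|\tilde S_v(a)-S_v(a)|\le r\eta=\tau_{T+1}/2.\tag{7}$$

We show by induction on the height that $W_v(1)\subseteq\hat W_v$. This is clear at the leaves. Let $v$ have height $t\ge1$, and let $a\in W_v(1)$. By (R2) and the induction hypothesis, $a$ is among the ranked words. By (7), every word ranked above $a$ has deficit at most $\tau_t+\tau_{T+1}\le2\tau_t$. So $a$ and all the words above it belong to $W_v(2)$, and (R1) gives $a\in\hat W_v$.

In particular, $a^\star$ is ranked at the root. By (7), the best-ranked word has deficit at most $\tau_{T+1}=\tau_T/K$. It equals $a^\star$ by (R3).

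Iterating (R2) gives $a_j^\star\in W_j(1)$ at every leaf. This means $|y_j|-a_j^\star y_j\le\tau_0$, and so $a_j^\star y_j\ge-\tau_0/2$. Since $\eta\le\tau_0/2$, the decoder does not abort.

Together with (5), this gives
$$\int_{\mathcal X}w_{a^\star(x)}(x)\,dx\ge1-\frac1K-O(1/d)\ge1-\frac1{\log d}.$$

#### 5) Proof of (ii)

Fix $a\in A$ and let $x\sim U$. The output can be $a$ only if $\hat S_j(a_j)\ge-1/6$ for every leaf $j$. These $m$ variables are independent and symmetric, with densities at most $\sqrt2$. Hence, for large $d$,
$$\int w_a\le\Big(\frac12+\frac{\sqrt2}6\Big)^m\le(3/4)^m\le e^{-3\ell_d}.$$

#### 6) Proof of (i)

The total number $N$ of queries is fixed in advance, and so is the node $v(i)$ that makes the $i$-th query. The vector $z\in\mathbb R^N$ of answers has density
$$\pi_y(z)=\prod_{i=1}^N\rho\big(z_i-c_i(z_1,\dots,z_{i-1})\cdot y\big).$$
Here $c_i$ is a Borel function with values in $\{0,\pm1\}^m$, supported on $B_{v(i)}$. Neither the functions $c_i$ nor the map from $z$ to the output depends on $y$. Therefore
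$$\sum_a|D_y^\alpha\tilde w_a(y)|\le\int_{\mathbb R^N}|D_y^\alpha\pi_y(z)|\,dz .$$
Differentiation under the integral is valid because each derivative of $\rho$ is $O((1+z^2)^{-1})$ and $|c_i\cdot y|\le\|y\|_1$.

Each leaf belongs to $B_v$ for exactly $T$ non-root nodes $v$. So each $y_j$ occurs only in a fixed set of $KT$ factors of $\pi_y$. By the product rule, $D_y^\alpha\pi_y$ is a sum of at most $(KT)^{|\alpha|}$ terms. Each term is bounded in absolute value by a product
$$\prod_{i=1}^N\big|\rho^{(j_i)}\big(z_i-c_i(z_1,\dots,z_{i-1})\cdot y\big)\big|,\qquad\sum_ij_i=|\alpha|,$$
in which the orders $j_i$ do not depend on $z$.

Integrate this product over $z_N$, then over $z_{N-1}$, and so on. The result is $\prod_i\|\rho^{(j_i)}\|_1$, which is at most $\beta^{|\alpha|}$ by Bernstein's inequality.

Finally, each derivative in $x$ either vanishes or equals $L^{-1/2}$ times a derivative in $y$. Thus
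$$\sum_a|D^\alpha w_a(x)|\le\Big(\frac{KT\beta}{\sqrt L}\Big)^{|\alpha|}=\Big(\frac{48T}K\Big)^{|\alpha|}\le\lambda^{|\alpha|}$$
for large $d$, because $T/K\to0$. ∎

### B. Proof of Corollary 1

Apply Theorem 1 with $\lambda=1$, and put $\epsilon=1/\log d$. Let $u=\sum_a\sigma_aw_a$, with independent uniform signs $\sigma_a$. By part (i), $|D^\alpha u|\le1$ for all $\alpha$. Also $|u|\ge2w_{a^\star}-1$, so $u^2\ge2|u|-1\ge4w_{a^\star}-3$. Part (iii) then gives $\int u^2\ge1-4\epsilon$.

We may clip the members of $\mathcal G$ to $[-1,1]$, since this increases neither the pseudo-dimension nor the distance to $u$. The clipped class has an $\epsilon$-net in $L^1(U)$ whose log-size is $O(e^{\ell_d}\log\log d)$.

For each $g$ in the net, $\sum_a(\int w_ag)^2\le\max_a\int w_a\le e^{-3\ell_d}$. Hoeffding's inequality gives
$$\mathbb P\Big(\int ug>\epsilon\Big)\le\exp\big(-\epsilon^2e^{3\ell_d}/2\big).$$
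By a union bound, some choice of signs has $\int ug\le2\epsilon$ for every $g$ in the clipped class. For this choice, $\int|u-g|\ge\int u(u-g)\ge1-6\epsilon$. ∎

### C. Proof of Theorem 2

We first extend functions of one variable. Choose $c_1,\dots,c_4$ with $\sum_jc_j(-j)^i=1$ for $0\le i\le3$. Extend a function $v$ from $[0,1]$ to $[-1/4,0]$ by $\sum_jc_jv(-jt)$, and symmetrically to $[1,5/4]$. Then multiply by a fixed smooth cutoff that equals one on $[0,1]$ and is supported in $(-1/4,5/4)$.

The resulting linear operator $E$ satisfies
$$(Ev)^{(j)}=\sum_{i\le j}E_{j,i}\,v^{(i)},\qquad 0\le j\le3,$$
for fixed bounded operators $E_{j,i}:L^2[0,1]\to L^2(\mathbb R)$.

Let $\tilde u=E^{\otimes d}u$, a continuous and compactly supported extension of $u$. For $\alpha\in\{0,1,2,3\}^d$ with $|\alpha|\le s$,
$$D^\alpha\tilde u=\sum_{\gamma\le\alpha}\Big(\bigotimes_{i=1}^dE_{\alpha_i,\gamma_i}\Big)D^\gamma u .$$
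This is immediate for polynomials, and it follows in the weak sense for $u$ by approximation in $\mathsf C^s(\mathcal X)$. Hence $\|D^\alpha\tilde u\|_{L^2(\mathbb R^d)}\le C_1^db$, with $C_1$ universal.

Let $\hat u$ be the Fourier transform of $\tilde u$, normalized as in (1), and write $\langle t\rangle=(1+t^2)^{1/2}$. By Plancherel's theorem, for the same $\alpha$ and a universal $C_2$,
$$\int_{\mathbb R^d}\prod_i\langle\omega_i\rangle^{2\alpha_i}|\hat u(\omega)|^2d\omega\le C_2^{2d}b^2.\tag{8}$$

Put $h=\lfloor d/2\rfloor$. For $J\subset\{1,\dots,d\}$ with $|J|=h$ and for $j\in J$, let $\Omega_{J,j}$ be the set of $\omega$ for which $J$ indexes the $h$ largest values $|\omega_i|$ and $j$ indexes the largest. There are at most $d2^d$ such sets, and they cover $\mathbb R^d$.

On $\Omega_{J,j}$ we have $1+\|\omega\|_1\le2d\langle\omega_j\rangle$. Apply Cauchy–Schwarz and (8) with $\alpha=\mathbf 1_J+2e_j$, which has order $s$. This gives
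$$\int_{\Omega_{J,j}}(1+\|\omega\|_1)|\hat u|\,d\omega\le2dC_2^db\sqrt I,\qquad I:=\int_{\Omega_{J,j}}\langle\omega_j\rangle^{-2}\prod_{i\in J}\langle\omega_i\rangle^{-2}d\omega .$$

To bound $I$, let $t=\min_{i\in J}|\omega_i|$, and use $\langle\omega_j\rangle\ge\langle t\rangle$. There are at most $2h$ choices for the index and sign attaining the minimum. Each of the $d-h$ coordinates outside $J$ ranges over $[-t,t]$. Each of the other $h-1$ coordinates in $J$ contributes at most $\int_{|z|\ge t}\langle z\rangle^{-2}dz\le\pi/\langle t\rangle$. Thus
$$I\le2h\int_0^\infty(2t)^{d-h}\langle t\rangle^{-4}\Big(\frac\pi{\langle t\rangle}\Big)^{h-1}dt\le h\,2^{d-h}\pi^h,$$
where the last step uses $d-2h-3\le-2$. Summing over $(J,j)$ and applying Fourier inversion proves the theorem. ∎

### D. A Lower Bound from Random Log-Densities

Both minimax bounds use the following lemma. It applies the method of two fuzzy hypotheses (Tsybakov, 2009, Chapter 2) to two couplings of the same marginals.

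For each $d$, let $(w_a)$ be a finite family of Borel functions that are nonnegative on $\mathcal X$, with $\sum_aw_a^2\le1$ there. Set
$$\kappa(x,x')=\sum_aw_a(x)w_a(x')\in[0,1],\qquad\bar\kappa=\iint\kappa=\sum_a\Big(\int w_a\Big)^2 .$$
Let $(\xi_a,\xi_a')$ be i.i.d. pairs in $[-b,b]^2$ whose two marginal laws are equal. Put
$$F=\sum_a\xi_aw_a,\qquad F'=\sum_a\xi_a'w_a,\qquad Z=\int e^F,\qquad Z'=\int e^{F'}.$$
Let $P$ and $Q$ have densities $e^F/Z$ and $e^{F'}/Z'$.

**Lemma 2** (Indistinguishable couplings). *Assume that $|\mathbb EF(x)|\le b$ on $\mathcal X$ and that $n^2\bar\kappa\to0$. Assume also that, with probability tending to one, $(P,Q)\in\mathcal L_d^\infty(b,\lambda)$ and $\mathsf D(P\|Q)\ge\delta_d$, for some numbers $\delta_d>0$. Then*
$$R_n\big(\mathcal L_d^\infty(b,\lambda)\big)\ge(1-o(1))\,\delta_d/2 .$$

*Proof.* Let $\bar Z=\mathbb EZ$, and let $\bar P$ have density $\bar p(x)=\mathbb Ee^{F(x)}/\bar Z$. This law does not depend on how $\xi_a$ and $\xi'_a$ are coupled. Jensen's inequality and Hoeffding's lemma give $e^{-b}\le\mathbb Ee^{F(x)}\le e^{b+b^2/2}$. Hence $\bar p\le e^{2b+b^2/2}$.

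*Step 1: approximate factorization.* Let $\Psi(t)=\log\mathbb Ee^{t_1\xi_a+t_2\xi_a'}$ for $t\in\mathbb R^2$. Its second partial derivatives are covariances of variables in $[-b,b]$, so they have magnitude at most $b^2$. Since $\Psi(0)=0$,
$$\Psi(t+t')\le\Psi(t)+\Psi(t')+b^2\|t\|_1\|t'\|_1 .$$
Apply this repeatedly and sum over $a$. For $z\in\mathcal X^{2n}$ and $V(z)=\sum_{i<j}\kappa(z_i,z_j)$, we obtain
$$\mathbb E\prod_{i=1}^ne^{F(z_i)+F'(z_{n+i})}\le e^{b^2V(z)}\,\bar Z^{2n}\prod_{i=1}^{2n}\bar p(z_i).\tag{9}$$
In the same way, $\mathbb Ee^{F(x)+F(x')}\le e^{b^2\kappa(x,x')}\bar Z^2\bar p(x)\bar p(x')$. It follows that
$$\operatorname{Var}(Z/\bar Z)\le\|\bar p\|_\infty^2\iint\big(e^{b^2\kappa}-1\big)=O(\bar\kappa).$$
The same holds for $Z'$. Since $n^2\bar\kappa\to0$, we have $\bar Z^{2n}/(ZZ')^n\to1$ in probability.

*Step 2: the law of the data.* Draw the coefficients, and then draw $(X^n,Y^n)$ from $P^{\otimes n}\otimes Q^{\otimes n}$. Whenever $(P,Q)\in\mathcal L_d^\infty(b,\lambda)$, both densities are at most $e^b$. The conditional mean of $V(X^n,Y^n)$ is then at most $2n^2e^{2b}\bar\kappa$. Hence $V(X^n,Y^n)\to0$ in probability.

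Choose $\epsilon_d\to0$ such that, with probability $1-o(1)$, both $\bar Z^{2n}/(ZZ')^n\le e^{\epsilon_d}$ and $b^2V(X^n,Y^n)\le\epsilon_d$. Restricting to this event and using (9), we find, uniformly over Borel sets $B\subseteq\mathcal X^{2n}$,
$$\mathbb P\big((X^n,Y^n)\in B\big)\le o(1)+e^{2\epsilon_d}\,\bar P^{\otimes2n}(B).$$
So the law of the data is within $o(1)$ of $\bar P^{\otimes2n}$ in total variation.

*Step 3: comparison with $P=Q$.* Steps 1 and 2 also apply to the coupling $\xi_a'=\xi_a$. It produces the pair $(P,P)$, which is in the class whenever $(P,Q)$ is.

Condition the prior of $(P,P)$ on membership in the class. Condition the prior of $(P,Q)$ on membership and on $\mathsf D(P\|Q)\ge\delta_d$. The two resulting laws of the data are within $o(1)$ of each other in total variation.

Given an estimator, let $\tilde{\mathsf D}$ be its value clipped to $[0,\delta_d]$. The loss is at least $\tilde{\mathsf D}$ under the first prior and at least $\delta_d-\tilde{\mathsf D}$ under the second. The two average risks therefore sum to at least $(1-o(1))\delta_d$. ∎

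### E. Proof of Theorem 3

*Upper bound.* Let $(P,Q)\in\mathcal L_d(b)$ have densities $p,q$, which take values in $[e^{-b},e^b]$. Draw $x\sim U$. Given $x$, draw signs $\sigma,\sigma'$ with $\mathbb E[e^{b\sigma}\mid x]=p(x)$ and $\mathbb E[e^{b\sigma'}\mid x]=q(x)$. Since $\int p=\int q=1$, each sign equals $+1$ with probability $1/(1+e^b)$. By Jensen's inequality and $\Phi(t,t)=0$,
$$\mathsf D(P\|Q)\le\mathbb E\,\Phi(e^{b\sigma},e^{b\sigma'})\le\frac{\Phi(e^b,e^{-b})+\Phi(e^{-b},e^b)}{1+e^b}=\mathsf D_{\max}(b).$$

*Lower bound.* Take the functions $w_a$ of Theorem 1. Since $\sum_aw_a\le1$, we have $\sum_aw_a^2\le1$ and $\bar\kappa\le e^{-3\ell_d}$. Hence $n^2\bar\kappa\to0$.

Fix $0<b'<b$, and put $\vartheta=1/(1+e^{b'})<1/2$. Let $(\xi_a,\xi_a')$ take the values
$$(b',-b'),\qquad(-b',b'),\qquad(-b',-b')$$
with probabilities $\vartheta$, $\vartheta$ and $1-2\vartheta$. The marginals are equal, and
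$$\mathbb Ee^{\xi_a}=1,\qquad\mathbb E\,\Phi(e^{\xi_a},e^{\xi_a'})=\mathsf D_{\max}(b').$$
By Theorem 1(i), both $|D^\alpha F|$ and $|D^\alpha F'|$ are at most $b'\lambda^{|\alpha|}$ on $\mathbb R^d$, for all $\alpha$.

On $\mathcal X$ we have $|F-\xi_{a^\star}|\le2b'(1-w_{a^\star})$, and likewise for $F'$. By Theorem 1(iii), every fixed Lipschitz function $\Upsilon$ on $[-b,b]^2$ satisfies
$$\int\Upsilon(F,F')=\sum_aU(a^\star=a)\,\Upsilon(\xi_a,\xi_a')+o(1).$$
The weights $U(a^\star=a)$ sum to one. Each is at most $\int w_a+\int(1-w_{a^\star})$, which tends to zero uniformly in $a$. By Chebyshev's inequality, the right side converges in probability to $\mathbb E\Upsilon(\xi_a,\xi_a')$.

Consequently, $Z\to1$, $Z'\to1$ and $\int\Phi(e^F,e^{F'})\to\mathsf D_{\max}(b')$ in probability. Since $\Phi$ is locally Lipschitz, $\mathsf D(P\|Q)\to\mathsf D_{\max}(b')$ in probability as well.

The log-densities are $F-\log Z$ and $F'-\log Z'$. Because $b'<b$, the pair lies in $\mathcal L_d^\infty(b,\lambda)$ with probability tending to one. Lemma 2, applied with any constant $0<\delta_d<\mathsf D_{\max}(b')$, yields
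$$\liminf_{d\to\infty}R_n\big(\mathcal L_d^\infty(b,\lambda)\big)\ge\mathsf D_{\max}(b')/2 .$$
Letting $b'\uparrow b$ and using $\mathcal L_d^\infty(b,\lambda)\subseteq\mathcal L_d(b)$ completes the proof. ∎

### F. Proof of Theorem 4

For $a\subseteq\{1,\dots,d\}$, let
$$w_a(x)=\prod_{j\in a}\sin(\lambda x_j)\prod_{j\notin a}\cos(\lambda x_j).$$
These functions are nonnegative on $\mathcal X$, their squares sum to one, and $\kappa(x,x')=\prod_j\cos(\lambda(x_j-x_j'))$. Therefore
$$\bar\kappa=\Big(\frac{\sin(\lambda/2)}{\lambda/2}\Big)^{2d}\le e^{-\lambda^2d/12}.$$
Since $R_n$ is nonincreasing in $n$, it suffices to take $n=\lfloor e^{\lambda^2d/25}\rfloor$. Then $n^2\bar\kappa\to0$.

Let $g=\sum_a\sigma_aw_a$, with independent uniform signs. We bound its supremum over $\mathbb R^d$ by the Salem–Zygmund argument (Kahane, 1985). The identity $\partial_jg(x)=\lambda g(x+\frac\pi{2\lambda}e_j)$ gives
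$$\|D^\alpha g\|_\infty=\lambda^{|\alpha|}\|g\|_\infty .$$
Take a grid with $7d$ equally spaced points per period in each coordinate. Moving to the nearest grid point changes $g$ by at most $(\pi/7)\|g\|_\infty$. So $\|g\|_\infty$ is at most twice the maximum of $|g|$ on the grid. By Hoeffding's inequality,
$$\mathbb P\big(\|g\|_\infty>4\sqrt{d\log d}\big)\le2(7d)^de^{-2d\log d}\to0 .$$

Next, $\mathbb E(\int g)^2=\bar\kappa$ and $\mathbb E\int g^2=1$, while
$$\operatorname{Var}\Big(\int g^2\Big)\le2\sum_{a,a'}\Big(\int w_aw_{a'}\Big)^2=2\iint\kappa^2\le2\bar\kappa .$$
Hence $\int g^2-(\int g)^2\to1$ in probability.

Set $t_d=b/(8\sqrt{d\log d})$ and $(\xi_a,\xi_a')=(t_d\sigma_a,-t_d\sigma_a)$. Then $F=-F'=t_dg$ and $\mathbb EF=0$. With probability tending to one, $\|F\|_\infty\le b/2$. On that event, $|\log Z|$ and $|\log Z'|$ are at most $b/2$, so $(P,Q)\in\mathcal L_d^\infty(b,\lambda)$.

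Since $\mathsf f''>0$, there is $c'=c'(\mathsf f,b)>0$ with $\Phi(p,q)\ge c'\log^2(p/q)$ on $[e^{-b},e^b]^2$. With probability tending to one, therefore,
$$\mathsf D(P\|Q)\ge c'\int\big(2t_dg-\log(Z/Z')\big)^2\ge4c't_d^2\Big[\int g^2-\Big(\int g\Big)^2\Big]\ge2c't_d^2 .$$
Lemma 2 with $\delta_d=2c't_d^2$ completes the proof. ∎

### G. Proof of Theorem 5

Let $J(g)=\mathbb E_P[\psi_1(\bar g)]-\mathbb E_Q[\psi_2(\bar g)]$, and let $J_n(g)$ be its empirical version. The usual Bregman identity reads
$$\mathsf D(P\|Q)-J(g)=\mathbb E_Q\big[\mathsf f(e^u)-\mathsf f(e^{\bar g})-\mathsf f'(e^{\bar g})(e^u-e^{\bar g})\big].$$
The right side is nonnegative by convexity. Both $u$ and $\bar g$ take values in $[-2b,2b]$, and $|u-\bar g|\le|u-g|$. By Taylor's theorem, the right side is at most $C_{\mathsf f,b}\sup_{\mathcal X}|u-g|^2$. Theorem 2 and (2) then give
$$0\le\mathsf D(P\|Q)-\sup_{g\in\mathcal G_k^*(M)}J(g)\le C_{\mathsf f,b}\,M^2d/k.\tag{10}$$

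For the estimation error, write each sigmoid unit as
$$\phi(\theta\cdot x+t)=\int_0^1\mathbf 1\{\phi(\theta\cdot x+t)>z\}\,dz .$$
This is a mixture of indicators of half-spaces, a class of VC dimension $d+1$. The output coefficients of a network in $\mathcal G_k^*(M)$ have absolute sum at most $3M$. The Rademacher complexity of $\mathcal G_k^*(M)$ is therefore $O(M\sqrt{d/n})$ under any sampling distribution (Vershynin, 2018, Section 8.3).

The maps $t\mapsto\psi_i(\bar t)$ vanish at zero and are $C_{\mathsf f,b}$-Lipschitz. Symmetrization and contraction yield
$$\mathbb E\sup_{g\in\mathcal G_k^*(M)}|J_n(g)-J(g)|\le C_{\mathsf f,b}\,M\sqrt{d/n}.\tag{11}$$
Adding (10) and (11), with $M=2bC_0^d$, proves the theorem. ∎
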